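# MAXIMUM LIKELIHOOD ON THE WHOLE LINE: KNOTS AND LOCAL LIMIT LAWS OF $k$-MONOTONE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Tsirel'son [1], [2] proved that the maximum likelihood estimate (MLE) of a Gaussian mean, over a convex compact set of finite mean width, lies almost surely in a finite-dimensional face, and that the dimension has all exponential moments. Under a sign condition on the $k$th derivative of a function, such a face consists of splines, and its dimension counts their knots.

We carry this phenomenon over to two further problems. The first is a signal in white noise on the whole line, where the mean width is infinite. For every $k\ge2$ we show that the estimate exists, is unique under a growth condition, and has isolated knots. The second is a sample from a $k$-monotone density, studied on an interval where the $k$th derivative is continuous and does not vanish. There we obtain the local limit law of the MLE and, under a moment condition, of the least squares estimate (LSE). For $k\ge3$ we also obtain a law of large numbers for the number of knots.

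For $k=1$ the limit law and the number of knots are known; see [3], [4]. For $k=2$ the limit law is due to Groeneboom, Jongbloed and Wellner [5], [6], and the question whether the points of touch of their "invelope" are isolated goes back to that work. For $k\ge3$, Balabdaoui and Wellner [7] derived a limit theory from a conjecture on Hermite interpolation by splines. They needed it to show that the gaps between knots are of order $n^{-1/(2k+1)}$. The interpolation conjecture was disproved in [8], where a way around it was suggested. We know of no complete proof of the gap estimate or of the limit law for $k\ge3$. The proofs below use no such conjecture.

Fix an integer $k\ge2$. Derivatives are understood in the sense of distributions, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. On an open interval, let $\alpha,\rho$ be measurable functions with values in $[\frac12,2]$, and let $w$ be measurable and locally bounded. A *solution with data* $(\alpha,\rho,w)$ is a pair of continuous functions $(e,\psi)$ such that

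$$\psi^{(k)}=\alpha e-w',\qquad \mu:=\rho+(-1)^ke^{(k)}\ge0,\qquad \psi\ge0,\qquad \psi=0\ \text{ on }\operatorname{supp}\mu. \tag{1}$$

The points of $\operatorname{supp}\mu$ are its *knots*.

For $\alpha=\rho=1$ these are the optimality conditions for estimating the signal $(-t)^k/k!$, observed in the noise $w'$, over the cone $(-1)^k\theta^{(k)}\ge0$. The function $e$ is the error and $\psi$ is the Lagrange multiplier.

Let $\Omega$ be the set of continuous $w$ on $\mathbb R$ with $w(0)=0$ and $w(t)=O(|t|)$ at infinity. For compactly supported $b\in L^2$, write $(w\oplus b)(t)=w(t)+\int_0^tb$.

**THEOREM 1.** *For every $w\in\Omega$ there is exactly one solution $(e[w],\psi[w])$ on $\mathbb R$ with data $(1,1,w)$ such that $\psi(t)=o(t^{2k})$ as $|t|\to\infty$. For compactly supported $b\in L^2$,*

$$\|e[w\oplus b]-e[w]\|^2\le\langle e[w\oplus b]-e[w],\,b\rangle. \tag{2}$$

**THEOREM 2.** *Let $W$ be a two-sided Brownian motion, let $e=e[W]$ and $\psi=\psi[W]$, and let $T$ be the set of knots. The pair $(e,\psi)$ is stationary, and the following hold.*

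(a) *For every $a>0$,*
$$\mathbf E\exp\big(a\operatorname{card}(T\cap(0,1))\big)<\infty.$$
*Also $\mathbf P\{T\cap(0,r)=\emptyset\}\le C\exp(-cr^{2k+1})$, with $C,c>0$ depending only on $k$. In particular, $T$ is locally finite and has an intensity $\lambda_k\in(0,\infty)$.*

(b) *Almost surely $T=\{\psi=0\}$. If $k\ge3$, then almost surely $\psi''>0$ on $T$.*

For $k=2$, adding $\psi$ to the twice integrated observation gives a process with the properties that characterize the invelope in [5], up to Brownian scaling. Its points of touch are therefore isolated.

We turn to samples. A *$k$-monotone* function on $(0,\infty)$ will mean one of the form
$$g(x)=\int\frac{(t-x)_+^{k-1}}{(k-1)!}\,m(dt),\qquad m\ge0.$$
Its knots are the points of the support of $m=(-1)^kg^{(k)}$.

Let $X_1,\dots,X_n$ be independent with a $k$-monotone density $g_0$. Let $G_0$ and $G_n$ be the true and the empirical distribution functions. The MLE maximizes $\int\log g\,dG_n$ over $k$-monotone densities. The LSE maximizes $\int g\,dG_n-\frac12\int g^2$ over square-integrable $k$-monotone functions. We write $g_n$ for either one, and assume the following.

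**(A)** *On an open interval $U\subset(0,\infty)$, the density $g_0$ is of class $C^k$ and $\rho_0:=(-1)^kg_0^{(k)}>0$. In the case of the LSE, also $\int_0^\infty x^{-1/2}g_0(x)\,dx<\infty$.*

Put
$$h=n^{-1/(2k+1)},\qquad \nu(x)=\big(\rho_0(x)^2/g_0(x)\big)^{1/(2k+1)}.$$
Derivatives of order $k-1$ are taken right-continuous.

**THEOREM 3.** *Assume* (A), *and let $x_0\in U$ and $\delta_n=h/\nu(x_0)$. Set*
$$e_n(t)=\frac{(g_n-g_0)(x_0+\delta_nt)}{\rho_0(x_0)\,\delta_n^k},\qquad T_n=\{t:\ x_0+\delta_nt\text{ is a knot of }g_n\}.$$
*The following convergences hold jointly in distribution.*

(a) *$e_n\to e[W]$ in $C^{k-2}$ on compact intervals, and $e_n^{(k-1)}(0)\to e[W]^{(k-1)}(0)$.*

(b) *$T_n\to T$ as closed sets (in the Fell topology). If $k\ge3$, then $T_n\to T$ also as point processes.*

*The limits at distinct points $x_0$ are independent.*

Thus $g_n^{(j)}(x_0)$ converges at the rate $n^{-(k-j)/(2k+1)}$ for $0\le j\le k-1$, which is the order of the minimax lower bounds in [9]. Any fixed number of knots on either side of $x_0$ lie within $O_P(h)$ of it. This is the gap estimate.

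**THEOREM 4.** *Assume* (A), *and let $J\subset U$ be a compact interval.*

(a) *For $0\le j\le k-1$,*
$$\sup_J|g_n^{(j)}-g_0^{(j)}|=O_P\big((\log n/n)^{(k-j)/(2k+1)}\big).$$
*The longest subinterval of $J$ free of knots has length $O_P((\log n/n)^{1/(2k+1)})$.*

(b) *If $k\ge3$, the number $K_n(J)$ of knots of $g_n$ in $J$ satisfies*
$$n^{-1/(2k+1)}K_n(J)\ \longrightarrow\ \lambda_k\int_J\nu(x)\,dx\quad\text{in probability}.$$

We make no assertion about the endpoints of the support, or about points where $g_0^{(k)}$ vanishes.

The proofs start with the deterministic system (1). Until samples reappear, $C$ and $c$ are positive constants depending only on $k$, unless otherwise indicated. For compactly supported $\phi$ in the Sobolev space $H^k$,

$$\int\phi\,d\mu=\int\rho\phi+\int e\,\phi^{(k)}. \tag{3}$$

The system keeps its form when $e,\psi,w$ are replaced by

$$L^{-k}e(s+Lt),\qquad L^{-2k}\psi(s+Lt),\qquad L^{-k-1}\big(w(s+Lt)-w(s)\big), \tag{4}$$

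with the same change of variable in $\alpha$ and $\rho$. Accordingly, put
$$p(s,L)=L^{-2k}\sup_{|t-s|\le L}\psi(t),\qquad \omega(s,L)=L^{-k-1}\sup_{|t-s|\le L}|w(t)-w(s)|.$$
Fix a smooth $\eta$ with $0\le\eta\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

**LEMMA 1.** *Let $v\in H^k(-1,1)$ and $A_j=\|\eta^jv^{(j)}\|_{L^2(-1,1)}$. For every $\kappa>0$ and $j<k$ we have $A_j\le\kappa A_k+C_\kappa A_0$. For measurable $a$ with $|a|\le2$,*

$$\int a\,v^{(k)}(\eta^{2k}v)^{(k)}\ \ge\ \int(a-\kappa)\,\eta^{2k}(v^{(k)})^2-C_\kappa A_0^2. \tag{5}$$

*Proof.* For $1\le j<k$, integration by parts gives
$$A_j^2\le A_{j-1}A_{j+1}+CA_{j-1}A_j.$$
Hence $A_j\le\kappa A_{j+1}+C_\kappa A_{j-1}$ for every $\kappa>0$. Induction on $j$ gives $A_j\le\kappa A_{j+1}+C_\kappa A_0$, and the first assertion follows.

Expand $(\eta^{2k}v)^{(k)}$ by Leibniz's rule. Since $|(\eta^{2k})^{(k-j)}|\le C\eta^{k+j}$, the terms containing $v^{(j)}$ with $j<k$ contribute at most $CA_k\sum_{j<k}A_j$ in absolute value. This is at most $\kappa A_k^2+C_\kappa A_0^2$. ∎

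The next lemma shows that smallness of the multiplier passes from a large scale down to the scale at which the noise becomes significant. It assumes nothing about the positions of the knots.

**LEMMA 2.** *There is $\varepsilon_0\in(0,1)$, depending only on $k$, with the following property. Let $0<\varepsilon\le\varepsilon_0$. Consider a solution in a neighborhood of $[s-L_0,s+L_0]$ such that*
$$p(s,L_0)\le\varepsilon,\qquad \omega(s,L)\le\varepsilon^2\quad\text{for }R\le L\le L_0.$$
*Then for every $L\in[R,L_0/2]$:*

(a) *$p(s,L)\le\varepsilon$;*

(b) *on $[s-L/3,s+L/3]$ we have $|e^{(j)}|\le CL^{k-j}$ for $j\le k-1$, and the variation of $e^{(k-1)}$ is at most $CL$;*

(c) *there is a knot in $(s,s+L)$.*

*Proof. First step.* Suppose that $p(0,1)\le\varepsilon$ and $\omega(0,1)\le\varepsilon^2$. Let $z$ be the $(k-1)$-fold integral of $w-w(0)$ starting from $0$. Then $|z|\le\varepsilon^2$ on $[-1,1]$. Put $v=\psi+z-\varepsilon^2$. On $[-1,1]$,
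$$v^{(k)}=\alpha e,\qquad \psi-2\varepsilon^2\le v\le\psi.$$
In particular $v\le0$ at the knots, and $|v|\le2\varepsilon$. By (3), and by (5) with $a=1/\alpha$ and $\kappa=\frac14$,
$$0\ge\int\eta^{2k}v\,d\mu\ \ge\ \frac12\int\eta^{2k}\psi+\frac1{16}\int\eta^{2k}e^2-C\varepsilon^2.$$
On $I=[-\frac12,\frac12]$ we therefore have

$$\|e\|_{L^2(I)}\le C\varepsilon,\qquad \|v\|_{L^1(I)}\le C\varepsilon^2,\qquad \|v'\|_{L^2(I)}\le C\varepsilon, \tag{6}$$

where the last bound uses Lemma 1. Compare $v$ with its mean over a subinterval of $I$ of length $\ell=\varepsilon^{2/3}$. This gives
$$\sup_I|v|\le C\varepsilon^2/\ell+C\varepsilon\sqrt\ell\le C\varepsilon^{4/3}.$$
Since $\psi\le v+2\varepsilon^2$, it follows that $p(0,L)\le C\varepsilon^{4/3}\le\varepsilon$ for all $L\in[\frac14,\frac12]$, provided $\varepsilon_0$ is small.

*Second step.* By the first step and the scaling (4), assertion (a) holds for $L\in[L_0/4,L_0/2]$. Every smaller $L\ge R$ is reached from this range by successive halving. This proves (a).

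For (b) and (c) we may rescale to $s=0$, $L=1$, so that (6) holds. Formula (3) with a fixed test function gives $\mu[-0.4,0.4]\le C$. Hence $e^{(k-1)}$ has variation at most $C$ on this interval. There $e$ is a polynomial of degree less than $k$ plus a function whose derivatives up to order $k-1$ are bounded by $C$. The polynomial has bounded coefficients by (6). This proves (b).

Finally, fix a smooth $\phi\ge0$ supported in $(0,\frac12)$ with $\int\phi=1$. Then $\int\phi\,d\mu\ge\frac12-C\varepsilon>0$ for small $\varepsilon_0$, which proves (c). ∎

*Remark 1.* Lemma 1 is a standard inequality of Caccioppoli type. Weighted energy estimates for higher-order problems with a free boundary were used by Bernis [10]. Iteration down to a random minimal scale is familiar from stochastic homogenization; see [11].

**LEMMA 3.** *Let $(e_n,\psi_n)$ be solutions with data $(\alpha_n,\rho_n,w_n)$ in neighborhoods of $[-L_n,L_n]$, where $L_n\to\infty$. Suppose that $\alpha_n\to1$, $\rho_n\to1$ and $w_n\to w\in\Omega$ locally uniformly, and that*
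$$w_n(0)=0,\qquad |w_n(t)|\le M(1+|t|)\ \text{ for }|t|\le L_n,\qquad p_n(0,L_n)\to0.$$
*Then a subsequence converges to a solution $(e,\psi)$ on $\mathbb R$ with data $(1,1,w)$ and $\psi(t)=o(t^{2k})$. The convergence is as follows:*

- *$e_n^{(j)}\to e^{(j)}$ for $j\le k-2$, and $\psi_n^{(j)}\to\psi^{(j)}$ for $j\le k-1$, locally uniformly;*
- *$\mu_n\to\mu$ vaguely;*
- *$e_n^{(k-1)}(t)\to e^{(k-1)}(t)$ whenever $\mu\{t\}=0$.*

*Proof.* For each $\varepsilon\le\varepsilon_0$ and all large $n$, Lemma 2 applies at $s=0$, with $R$ depending only on $\varepsilon$, $M$ and $k$. By part (b), a subsequence of $e_n$ converges locally in $C^{k-2}$.

Let $z_n$ be the $(k-1)$-fold integral of $w_n$ from $0$. The functions $\psi_n+z_n$ are locally bounded, uniformly in $n$, and so are their $k$th derivatives $\alpha_ne_n$. A further subsequence of them therefore converges locally in $C^{k-1}$. This gives the convergence of the $\psi_n^{(j)}$.

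The positive measures $\mu_n$ converge as distributions, hence vaguely. The identity $\psi_n\mu_n=0$ passes to the limit. Part (a) gives $p(0,L)\le\varepsilon$ for $L\ge R$, which is the growth condition.

The last assertion is the convergence of derivatives of the convex functions $(-1)^ke_n^{(k-2)}(t)+t^2$. ∎

*Proof of Theorem 1. First step: existence.* Let $z$ be the $(k-1)$-fold integral of $w$ from $0$, and let $\bar z=\max_{[-n,n]}|z|=O(n^k)$. Minimize
$$\int_{-n}^n\Big(\tfrac12(u^{(k)})^2+u\Big)\qquad\text{over }u\in\bar z+H_0^k(-n,n),\quad u\ge z.$$
The functional is convex and coercive, so a minimizer exists. Variation of $u$ shows that $1+(-1)^ku^{(2k)}$ is a positive measure on $(-n,n)$ that vanishes on $\{u>z\}$. Thus $(u^{(k)},u-z)$ is a solution.

Comparison with the constant $\bar z$ gives
$$\tfrac12\|u^{(k)}\|^2\le\int(\bar z-u)\le4n\bar z.$$
Consequently $\sup|u-\bar z|\le(2n)^{k-1/2}\|u^{(k)}\|=O(n^{3k/2})$. Lemma 3 now applies with $L_n=n/2$.

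*Second step: growth.* Take any solution with $\psi(t)=o(t^{2k})$. As $|s|\to\infty$ we have $p(s,|s|)\to0$. We also have $\omega(s,L)\le C_w|s|L^{-k-1}$ for $L\le|s|$ and $|s|\ge1$.

So for large $|s|$, Lemma 2 applies with $L_0=|s|$ and $R=C'_w|s|^{1/(k+1)}$. It shows that there are infinitely many knots, and that $\psi(s)=O(|s|^{2k/(k+1)})$. Since $1+4k/(k+1)<2k$ for $k\ge2$,

$$L^{-2k}\int_{-L}^L\psi^2\to0\qquad(L\to\infty). \tag{7}$$

*Third step: comparison.* Let $(e_1,\psi_1)$ and $(e_2,\psi_2)$ be such solutions for $w$ and $w\oplus b$. Put $\Delta=e_2-e_1$ and $v=\psi_2-\psi_1$, so that $v^{(k)}=\Delta-b$. Let $\eta_L(t)=\eta(t/L)$, with $L$ so large that $\eta_L=1$ near the support of $b$. By (1) and (3),
$$\int v^{(k)}(\eta_L^{2k}v)^{(k)}+\langle b,v^{(k)}\rangle=\int\eta_L^{2k}v\,d(\mu_2-\mu_1)=-\int\eta_L^{2k}(\psi_1\,d\mu_2+\psi_2\,d\mu_1)\le0.$$
The rescaled form of (5) gives
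$$(1-\kappa)\int\eta_L^{2k}(v^{(k)})^2+\langle b,v^{(k)}\rangle\le C_\kappa L^{-2k}\int_{-L}^Lv^2.$$
Let $L\to\infty$, using (7), and then let $\kappa\to0$. We obtain $\|\Delta-b\|^2+\langle b,\Delta-b\rangle\le0$, which is (2).

For $b=0$ this gives $e_1=e_2$. Then $v$ is a polynomial vanishing at infinitely many knots, so $\psi_1=\psi_2$. ∎

By uniqueness, the whole sequence converges in Lemma 3. The same lemma shows that the solution depends continuously on $w$ in each set $\{w\in\Omega:|w(t)|\le M(1+|t|)\text{ for all }t\}$. It is therefore a Borel function of $w$.

*Remark 2.* Inequality (2) is the counterpart on the line of inequality (5) in [2]. The growth condition cannot be omitted in general. For odd $k$ and $w=0$, the pair $e=t^k/k!$, $\psi=t^{2k}/(2k)!$ is a second solution.

*Proof of Theorem 2. First step: moments.* Almost surely $W\in\Omega$. Stationarity follows from uniqueness.

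Let $R$ be the least integer, at least $3$, such that $\omega(0,L)\le\varepsilon_0^2$ for all $L\ge R$. The reflection principle, summed over dyadic $L$, gives

$$\mathbf P\{R>r\}\le C\exp(-cr^{2k+1}). \tag{8}$$

Apply Lemma 2 with $L_0\to\infty$. Part (c) gives the bound for the probability of a gap. Part (b) gives $|e|+|e'|\le CR^k$ on $[0,1]$.

*Second step: the face.* Put $N=\operatorname{card}(T\cap(0,1))\le\infty$, and fix a finite $m\le N$. Choose $m$ disjoint closed intervals in $(0,1)$ of positive $\mu$-measure. Consider the linear combinations of the restrictions of $\mu$ to these intervals that annihilate all polynomials of degree less than $k$. Their $k$-fold integrals form a space $F$ of functions supported in $(0,1)$, with $\dim F\ge m-k$.

For $\phi$ in a ball of some radius $r>0$ in $F$ we have $|\phi^{(k)}|\le\mu$. For such $\phi$, the pair $(e+\phi,\psi)$ solves (1) with noise $W\oplus\phi$. Hence $e[W\oplus\phi]=e+\phi$.

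Let $b\in L^2(0,1)$ and $\Delta=e[W\oplus b]-e$. Applying (2) to the noises $W\oplus\phi$ and $W\oplus b$, we get $\langle\Delta-\phi,b-\Delta\rangle\ge0$. Maximizing over $\phi$ gives
$$r\|P_F(b-\Delta)\|\le\langle\Delta,b-\Delta\rangle\le\|b\|^2,$$
where $P_F$ is the orthogonal projector onto $F$. Consequently

$$\langle\Delta,b\rangle\ge\|\Delta\|^2\ge\|P_Fb\|^2-O(\|b\|^3)\qquad(b\to0). \tag{9}$$

*Third step: the Jacobian.* Let $P_l$ be the projector onto the space $E_l$ of step functions on the $2^l$ dyadic cells of $(0,1)$. Write $W=W^\circ\oplus\xi$, where $\xi\in E_l$ is the derivative of the polygonal interpolation of $W$ on $[0,1]$. The vector $\xi$ is standard Gaussian and independent of $W^\circ$.

For fixed $W^\circ$, the map $Q(\xi)=P_le[W^\circ\oplus\xi]$ is monotone and $1$-Lipschitz by (2). It is therefore differentiable almost everywhere. Let $D_l$ be its differential. By (9), $\operatorname{tr}D_l\ge\operatorname{tr}(P_lP_F)$, and so

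$$\liminf_{l\to\infty}\operatorname{tr}D_l\ge N-k\quad\text{almost surely}. \tag{10}$$

The symmetric part of $D_l$ has its eigenvalues in $[0,1]$. Adding a skew matrix to a positive definite one does not decrease the determinant. Also $1+s\lambda\ge(1+s)^\lambda$ for $\lambda\in[0,1]$ and $s>0$. Hence
$$\det(I+sD_l)\ge(1+s)^{\operatorname{tr}D_l}.$$

The map $\xi\mapsto\xi+sQ(\xi)$ is Lipschitz and injective. A change of variables in the Gaussian integral gives
$$\mathbf E\,\det(I+sD_l)\exp\big(-s\langle Q,\xi\rangle-\tfrac12s^2\|Q\|^2\big)\le1.$$
By the Cauchy–Schwarz inequality,
$$\Big(\mathbf E(1+s)^{\frac12\operatorname{tr}D_l}\Big)^2\le\mathbf E\exp\big(s\langle Q,\xi\rangle+\tfrac12s^2\|Q\|^2\big).$$

Here $\|Q\|^2\le CR^{2k}$. Integration by parts gives $\langle Q,\xi\rangle=\int_0^1e\,\xi\le CR^kW^*$, where $W^*=\max_{[0,1]}|W|$. The exponent on the right is thus at most $(W^*)^2/8+Cs^2R^{2k}$.

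By (8), and since $\mathbf E\exp((W^*)^2/4)<\infty$, the right side is bounded uniformly in $l$ for each $s$. Fatou's lemma and (10) now give all exponential moments of $N$. This proves (a).

*Fourth step: points of touch.* Let $I$ be an open interval with rational endpoints, and let $\chi\ge0$ be smooth with $\{\chi>0\}=I$. Let $A$ be the set of $w\in\Omega$ for which $I$ contains a zero of $\psi[w]$ but no knot.

If $w\in A$ and $s>0$, then $(e[w],\psi[w]+s\chi)$ is the solution for the noise $w\oplus(-s\chi^{(k)})$. That noise is therefore not in $A$. So $A$ meets each line in this Cameron–Martin direction in at most one point, and it has Wiener measure zero by Fubini's theorem. Taking all such $I$, we obtain $T=\{\psi=0\}$.

*Fifth step: nondegeneracy.* Let $k\ge3$, so that $\psi\in C^2$. Fix $I$ and $\chi$ as above, and fix $w\in\Omega$. For a polynomial $q$ of degree at most two, consider the solution with noise $w\oplus(-(\chi q)^{(k)})$. For $s\ge0$, let $U_s\subset\mathbb R^3$ be the set of $q$ for which this solution has exactly one knot $\tau(q)$ in $I$ and satisfies
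$$\psi''(\tau(q))=2s\chi(\tau(q)).$$
These are disjoint Borel sets, so $U_s$ has Lebesgue measure zero for some $s>0$.

Let $q\in U_0$ and $\tau=\tau(q)$. Adding $s\chi(t)(t-\tau)^2$ to $\psi$ produces the solution for $q+s(\cdot-\tau)^2$. This polynomial lies in $U_s$ and has the same knot. Hence $U_0$ is contained in the image of $U_s$ under the map
$$q\mapsto q-s(\cdot-\tau(q))^2.$$

On $U_s$ we have $\tau(q)=\int t\chi\,d\mu\big/\int\chi\,d\mu$. By (2) and (3), this expression is locally Lipschitz in $q$ on the open set where the denominator is positive. So $U_0$ has measure zero.

By Fubini's theorem, almost surely there is no $I$ that contains exactly one knot with $\psi''=0$ at that knot. Since the knots are isolated, (b) follows. ∎

*Remark 3.* The second and third steps follow the scheme of Lemmas 2 and 5 and Theorem 3 in [2]: the dimension of a face is bounded by a trace, and the trace by a Jacobian. The relation between trace and dimension in shape-restricted regression is also the subject of [12].

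We now return to samples. From here on, constants may also depend on $g_0$ and on the intervals considered.

We use the following facts from [9]; see [13] for uniqueness of the MLE. Both estimates exist, are unique, and are splines with finitely many knots. Under (A), $g_n\to g_0$ uniformly on compact subsets of $(0,\infty)$, almost surely.

Each estimate maximizes
$$\sum_i\Gamma(g(X_i))-n\Lambda(g)$$
over $k$-monotone functions with $\Lambda(g)<\infty$. For the MLE, $\Gamma(y)=\log y$ and $\Lambda(g)=\int g$. For the LSE, $\Gamma(y)=y$ and $\Lambda(g)=\frac12\int g^2$. Varying the mass of $m$ at $t$ shows that

$$\Psi_n(t):=\int_0^t\frac{(t-x)^{k-1}}{(k-1)!}\,\Gamma'(g_n(x))\,\big(g_n(x)\,dx-dG_n(x)\big)\ge0, \tag{11}$$

with equality at the knots. For the MLE, the product $\Gamma'(g_n)g_n$ is read as $1$. Put
$$\beta_n(x,\ell)=\sup_{|y-x|\le\ell}\big|(G_n-G_0)(y)-(G_n-G_0)(x)\big|.$$

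**LEMMA 4.** *Let $J^*\subset U$ be a compact interval on which each of $g_0,\rho_0$ varies by a factor less than $3/2$, and let $x_0\in J^*$. Set*
$$\alpha=\frac{\Gamma'(g_n)}{\Gamma'(g_0(x_0))},\qquad \rho=\frac{\rho_0}{\rho_0(x_0)},\qquad w(x)=\frac1{\rho_0(x_0)}\int_{x_0}^x\alpha\,d(G_n-G_0),$$
$$e=\frac{g_n-g_0}{\rho_0(x_0)},\qquad \psi=\frac{\Psi_n}{\rho_0(x_0)\,\Gamma'(g_0(x_0))}.$$
*With probability tending to one, $(e,\psi)$ is a solution with data $(\alpha,\rho,w)$ in the interior of $J^*$, its knots are those of $g_n$, and*
$$|w(y)-w(x)|\le C\beta_n(x,|y-x|)\qquad(x,y\in J^*).$$
*Moreover, $\max_{J^*}\psi\to0$ in probability.*

*Proof.* By consistency, $\alpha$ eventually takes its values in $[\frac12,2]$ on $J^*$. Differentiating (11) $k$ times gives (1). The bound for $w$ follows by integration by parts, because $\alpha$ is continuous and monotone.

Both $e$ and $w$ tend to zero uniformly on $J^*$. So $\psi$ differs by $o(1)$ from a polynomial of degree less than $k$. Also $\mu\to\rho$ in the sense of distributions. Hence each of $k$ fixed disjoint closed subintervals of $J^*$ eventually contains a knot, and $\psi$ vanishes there. Lagrange interpolation at these $k$ points shows that the polynomial tends to zero. ∎

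*Proof of Theorem 3.* Choose $J^*$ containing $[x_0-r,x_0+r]$ in its interior, for some $r>0$. Apply (4) to the solution of Lemma 4, with $s=x_0$ and $L=\delta_n$. We obtain solutions $(e_n,\psi_n)$ near $[-L_n,L_n]$, where $L_n=r/\delta_n$. They satisfy $p_n(0,L_n)\to0$, and $\alpha_n,\rho_n\to1$ locally uniformly, in probability.

The noise is $w_n(t)=\int_0^t\alpha_n\,dB_n$, where
$$B_n(t)=\frac{(G_n-G_0)(x_0+\delta_nt)-(G_n-G_0)(x_0)}{\rho_0(x_0)\,\delta_n^{k+1}}.$$
By the choice of $\delta_n$, this local empirical process converges in distribution to $W$, locally uniformly. It also satisfies $\mathbf E\sup_{|t|\le L}B_n(t)^2\le CL$ for $L\le L_n$. See [14] for these standard facts. Summing over dyadic $L$, we find that the variables
$$M_n=\sup_{|t|\le L_n}\frac{|B_n(t)|}{1+|t|}$$
are tight. Monotonicity of $\alpha_n$ gives
$$|w_n(t)-B_n(t)|\le3\sup_{|u|\le|t|}|\alpha_n(u)-1|\,\sup_{|u|\le|t|}|B_n(u)|.$$

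The estimate is a function of $B_n$. Given any subsequence, we may pass to a further one and use Skorokhod's representation. We may then assume that, almost surely, $B_n\to W$ locally uniformly, $M_n$ is bounded, and the other convergences above hold. Lemma 3 applies with $w=W$. By stationarity and Theorem 2(a), $0\notin T$ almost surely. This proves (a).

Since $\mu_n\to\mu$, every point of $T$ is a limit of points of $T_n$. Since $\psi_n\to\psi$, every limit of points of $T_n$ lies in $\{\psi=0\}=T$. This is convergence of closed sets.

Let $k\ge3$. Then $\psi_n''\to\psi''$ locally uniformly. By Theorem 2(b), each point of $T$ has a neighborhood in which $\psi_n$ is strictly convex for large $n$. Being nonnegative, $\psi_n$ has at most one zero there, so the neighborhood contains exactly one point of $T_n$. This proves (b).

The local empirical processes at distinct points converge jointly to independent Brownian motions. This gives the last assertion. ∎

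*Remark 4.* Let $\ell_n$ be the distance between the two knots of $g_n$ adjacent to $x_0$, and let $\ell$ be the length of the gap of $T$ containing $0$. Theorem 3 gives, for $0\le j\le k-1$,
$$\sqrt{n\ell_n^{2j+1}/g_n(x_0)}\ \big(g_n^{(j)}(x_0)-g_0^{(j)}(x_0)\big)\ \longrightarrow\ \ell^{\,j+1/2}\,e[W]^{(j)}(0)$$
in distribution. The limit law depends only on $k$ and $j$, so no estimate of $g_0^{(k)}$ is needed to use it. For $k=2$ this normalization is due to Deng, Han and Sen [15].

We prepare the proof of Theorem 4. After subdividing $J$, we may assume the following. The interval $J$ lies in the interior of a compact interval $J'$. For some $r>0$, the closed $2r$-neighborhood of $J'$ lies in the interior of an interval $J^*$ as in Lemma 4.

Divide $J'$ into cells $I_j=(s_j,s_j+h]\cap J'$ with $s_j\in J'$. Let $R_j$ be the least integer, at least $3$, such that
$$\beta_n(s_j,\ell)\le c_0\ell^{k+1}\qquad\text{for }R_jh\le\ell\le r.$$
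The constant $c_0$ is chosen so small that, by Lemma 4, this inequality implies $\omega(s_j,\ell)\le\varepsilon_0^2$.

The maximal form of Bernstein's inequality [14] gives
$$\mathbf P\{\beta_n(s_j,2\ell)>c_0\ell^{k+1}\}\le C\exp(-cn\ell^{2k+1}),\qquad \ell\le r.$$
Summing over dyadic $\ell$, we see that each $R_j$ satisfies (8). Therefore

$$\max_jR_j=O_P\big((\log n)^{1/(2k+1)}\big),\qquad \sum_jR_j^{2k}=O_P(1/h). \tag{12}$$

Put $\ell_j=R_jh$. By Lemmas 2 and 4, with probability tending to one the following holds for all $j$. There is a knot in $(s_j,s_j+\ell_j)$, and

$$\sup_{I_j}|(g_n-g_0)^{(i)}|\le C\ell_j^{k-i}\quad(i\le k-1),\qquad \operatorname{var}_{I_j}(g_n-g_0)^{(k-1)}\le C\ell_j,\qquad \beta_n(s_j,h)\le C\ell_j^{k+1}. \tag{13}$$

Here $\operatorname{var}$ denotes total variation. By Chernoff's bound, with probability tending to one we also have

$$cn|I|\le\operatorname{card}\{i:X_i\in I\}\le Cn|I|\quad\text{for all intervals }I\subset J'\text{ with }|I|\ge n^{-2/3}. \tag{14}$$

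To sum the local counts of Theorem 3, we must show that dense clusters of knots contribute little. For this we repeat the Jacobian argument, with the positions of the observations in place of the Gaussian coordinates.

Call a nonzero spline $S$ of degree $k-1$ *admissible* if it is supported in $J$ and its knots are simple and are knots of $g_n$. Then $g_n+aS$ is $k$-monotone for small $a$ of either sign. Put
$$\mathcal D(S)=\frac{\sum_i\big((\Gamma'(g_n)S)'(X_i)\big)^2}{n\int S^2+\sum_iS(X_i)^2}.$$

**LEMMA 5.** *Let $k\ge3$. There are random variables $Y_n=O_P(1/h)$ such that, with probability tending to one,*
$$\sum_{S\in\mathcal S}\log\big(1+ch^2\mathcal D(S)\big)\le Y_n$$
*for every family $\mathcal S$ of admissible splines with disjoint supports.*

*Proof. First step: change of variables.* Condition on the set of indices of the observations in the interior of $J'$, and on all the other observations. The observations $x=(x_1,\dots,x_m)$ inside $J'$ are then independent, with a density $f$ proportional to $g_0$ and a distribution function $F$. Put
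$$\Theta=\log\frac F{1-F},\qquad \pi(y)=\frac{\exp y}{(1+\exp y)^2}.$$
Then
$$f=\pi(\Theta)\,\Theta',\qquad \Theta'=\frac f{F(1-F)}\ge c,\qquad (\log\pi)'(\Theta)=1-2F,\qquad |(\log\pi)''|\le\tfrac12.$$

Let $\mathcal C$ be the set of $k$-monotone $g$ with $\Lambda(g)<\infty$ and $g_0/2\le g\le2g_0$ on $J^*$. Define
$$\varphi(x)=\sup_{g\in\mathcal C}\Big(\sum_{i=1}^n\Gamma(g(X_i))-n\Lambda(g)\Big)-\sum_{i=1}^m\Gamma(g_0(x_i)).$$
The functions in $\mathcal C$ are convex, and on $J'$ they are uniformly Lipschitz and bounded away from zero. Hence $\varphi(x)+C|x|^2$ is convex. For large $n$ the function
$$\Phi(x)=\sum_{i=1}^m\int^{x_i}\Theta+h^2\varphi(x)$$
is therefore convex.

A convex function is twice differentiable almost everywhere. The change of variables inequality for its gradient [16] gives
$$\int\det\nabla^2\Phi\,\prod_i\pi(\partial_i\Phi)\,dx\le1.$$
By Markov's inequality, with probability tending to one,

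$$\log\det\nabla^2\Phi(x)+\sum_i\log\pi(\partial_i\Phi(x))-\sum_i\log f(x_i)\le1/h. \tag{15}$$

*Second step: the Hessian.* We may assume that $g_0/2<g_n<2g_0$ on $J^*$, so that the supremum defining $\varphi(x)$ is attained at $g_n$. Put $q=\Gamma(g_n)-\Gamma(g_0)$. Then $\partial_i\varphi(x)=q'(x_i)$.

To bound $\varphi(x+y)$ from below, use the competitor $g_n+\sum_Sa_SS$, which lies in $\mathcal C$ for small $a$. The terms linear in $a$ vanish by optimality. Taylor's formula gives
$$\varphi(x+y)\ge\varphi(x)+\sum_i\Big(q'(x_i)y_i+\tfrac12q''(x_i)y_i^2\Big)+\sum_S\Big(a_S\,v_S\cdot y-\tfrac12\kappa_Sa_S^2\Big)+o(|y|^2+|a|^2),$$
where
$$v_S=\big((\Gamma'(g_n)S)'(x_i)\big)_{i\le m},\qquad \kappa_S=C\Big(n\int S^2+\sum_iS(x_i)^2\Big).$$
For $k=3$ the function $q''$ can jump, but only downward. Its right-continuous version therefore gives a valid lower bound.

Taking $a_S=v_S\cdot y/\kappa_S$, we obtain
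$$\nabla^2\varphi(x)\ \ge\ \operatorname{diag}(q''(x_i))+\sum_S\kappa_S^{-1}v_Sv_S^{\mathsf T}.$$

The vectors $v_S$ have disjoint supports. The function $q''$ is bounded on $J'$, and $\Theta'$ is bounded on $J$. Hence
$$\det\nabla^2\Phi(x)\ge\prod_i\big(\Theta'(x_i)+h^2q''(x_i)\big)\prod_S\big(1+ch^2\mathcal D(S)\big).$$
Substitute this in (15) and expand the logarithms. The result is

$$\sum_S\log\big(1+ch^2\mathcal D(S)\big)\le\frac1h-h^2\sum_iZ(x_i)+Ch^4\sum_i\big(q'(x_i)^2+q''(x_i)^2\big), \tag{16}$$

where
$$Z=\frac{q''}{\Theta'}+(1-2F)q'=\frac{\big(F(1-F)q'\big)'}f.$$

*Third step: the two sums.* The last expression shows that $\int_{J'}Z\,dG_0=0$. Thus
$$\sum_iZ(x_i)=n\int_{J'}Z\,d(G_n-G_0).$$

For the LSE $q=g_n-g_0$, and for the MLE $q=\log(1+(g_n-g_0)/g_0)$. In both cases we use (13) and the fact that $g_0\in C^3$. They show that on $I_j$ the suprema and variations of $q'$, $q''$ and $Z$ are at most $C\ell_j^{k-2}$.

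Integrate by parts on each cell and use $nh^{2k+1}=1$. This gives
$$h^2\Big|\sum_iZ(x_i)\Big|\le Cnh^2\sum_j\ell_j^{k-2}\ell_j^{k+1}=C\sum_jR_j^{2k-1}.$$
By (14), each cell contains at most $Cnh$ observations. The last term of (16) is therefore at most
$$Cnh^5\sum_j\ell_j^{2k-4}=C\sum_jR_j^{2k-4}.$$
By (12), we can take $Y_n=1/h+C\sum_jR_j^{2k}$. ∎

**LEMMA 6.** *Let $k\ge3$. With probability tending to one, the following holds for all knots $t_1<\dots<t_{3k}$ of $g_n$ in $J$ with $\ell=t_{3k}-t_1\le h$. There is an admissible spline $S$, supported in $[t_1,t_{3k}]$, such that*
$$\mathcal D(S)\ge c\min(\ell^{-2},n).$$

*Proof.* We work on the event where (14) holds and $g_n$, $1/g_n$, $|g_n'|$ are bounded by a constant on $J'$. We use the elementary properties of B-splines, normalized to form a partition of unity [17].

Choose $k+1$ of the given knots, $u_0<\dots<u_k$, including the first and the last. Let $B$ be their B-spline. Then $0\le B\le1$ and $\int B=\ell/k$, so that $\max B\ge1/k$. The derivative formula for B-splines gives
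$$-\frac{k}{u_k-u_1}\le B'\le\frac{k}{u_{k-1}-u_0}.$$
One of the two denominators is at least $\ell/2$. By symmetry, assume that $B'\le2k/\ell$.

Since $\int(B')_+\ge1/k$, the set $\{B'\ge1/(2k\ell)\}$ has measure at least $\ell/(4k^2)$. It has at most $k^2$ components, so it contains an interval of length $c_1\ell$, where $c_1=1/(4k^4)$. On this interval $|(\Gamma'(g_n)B)'|\ge c/\ell$ for large $n$. If $c_1\ell\ge n^{-2/3}$, then (14) gives $\mathcal D(B)\ge c\ell^{-2}$.

Suppose now that $c_1\ell<n^{-2/3}$. The interval $(t_k,t_{2k})$ contains an observation $X$. Otherwise, subtracting from $g_n$ a small multiple of the B-spline with knots $t_k,\dots,t_{2k}$ would improve the criterion.

Let $B_i$ be the B-spline with knots $t_i,\dots,t_{i+k}$, and let $\bar t_i$ be the mean of $t_{i+1},\dots,t_{i+k-1}$. The spline
$$S=\sum_{i=1}^{2k-1}(\bar t_i-X)B_i$$
equals $t-X$ on $[t_k,t_{2k}]$, and $|S|\le\ell$ everywhere. The observation $X$ contributes at least $c$ to the numerator of $\mathcal D(S)$. By (14), the denominator is at most $Cn^{1/3}\ell^2\le C/n$. ∎

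*Proof of Theorem 4.* Part (a) follows from (12), (13), and the presence of a knot in every interval $(s_j,s_j+\ell_j)$. We prove (b).

*First step: truncated counts.* Let $N_n(x)$ be the number of knots in $(x,x+h]\cap J$. Then
$$hK_n(J)=\int_{\mathbb R}N_n(x)\,dx.$$
By Theorem 3, for $x$ in the interior of $J$ the variable $N_n(x)$ converges in distribution to $N(x)=\operatorname{card}(T\cap(0,\nu(x)])$. The limits at distinct points are independent. Dominated convergence for the mean and the variance gives, for each fixed $A$,

$$\int\min(N_n(x),A)\,dx\ \longrightarrow\ \int_J\mathbf E\min(N(x),A)\,dx\quad\text{in probability}. \tag{17}$$

As $A\to\infty$, the right side tends to $\lambda_k\int_J\nu$.

*Second step: removal of the truncation.* Divide the knots in $J$ into consecutive groups of $3k$, leaving at most one incomplete group. Fix $\varepsilon\in(0,1)$. Call a complete group *short* if it spans a length at most $\varepsilon h$.

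By Lemmas 5 and 6, and since $nh^2\to\infty$, with probability tending to one the number of short groups is at most
$$Y_n/\log(1+c\varepsilon^{-2}).$$

An interval of length $h$ meets at most $\varepsilon^{-1}+3$ of the other groups. Hence, with $A=3k(\varepsilon^{-1}+3)$,
$$\int(N_n(x)-A)_+\,dx\le\frac{3k\,hY_n}{\log(1+c\varepsilon^{-2})}.$$
The variables $hY_n$ are tight and do not depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain (b) from (17). ∎

*Remark 5.* The knots of the MLE are the atoms of its mixing distribution. Theorem 4(b) thus gives the exact first-order size of the MLE in $J$, for mixtures whose size grows as a power of $n$. For Gaussian mixtures the size is polylogarithmic. This was proved in dimension one by Polyanskiy and Wu [18], who named the phenomenon self-regularization; for higher dimensions see [19], and [20] for a randomly reweighted likelihood.
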